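# Convexity of state-dependent dominance rates with application in the certification of Lur'e oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominance with a state-dependent rate is defined by a matrix inequality that is bilinear in the rate and in an indefinite Lyapunov matrix. We prove that, for a given system and a given degree $p$ of dominance, the admissible rates form a convex set, on which a robustness margin is log-concave. Two consequences follow for $0<p<n$, where $n$ is the state dimension. First, a compact set of matrices is $p$-dominant as soon as every $n(n+1)/2$ of its members are, and this number is sharp. Second, for a finite list of rational matrices, the best margin can be computed to any tolerance in polynomial time. A rate and a Lyapunov matrix are found whenever that margin exceeds the tolerance. For a Lur'e loop with a given gain and $m$ sigmoids, this gives a test of the oscillation conditions of Kawano and Forni whose cost is polynomial in $2^m$ and in the size of the data. Convexity also holds for the logarithms of the rates in path-complete dominance.

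## 1 Introduction

Lyapunov inequalities can certify oscillations as well as stable equilibria. If the Lyapunov matrix has $p$ negative eigenvalues and the Jacobian is shifted by a non-negative *rate*, the inequality confines the asymptotic behavior to $p$ dimensions. For $p=2$, this carries Poincaré–Bendixson theory to systems of any order [8, 21, 22], and it has led to linear matrix inequalities (LMIs) for oscillator analysis and design [6, 13, 15].

These conditions are LMIs only after the rate has been chosen. Kawano and Forni [13] let the rate depend on the state, a freedom that also appears in [21], and they exhibit a Lur'e oscillator for which no constant rate works. The unknown is then a function. For a loop with $m$ sigmoids, their vertex conditions contain about $2^m$ rate values, and they note that no constructive method is available for choosing them. The same difficulty arises for switched systems [3, 4], where each edge of an automaton carries a rate. In [3], these rates are chosen by hand within eigenvalue bounds. Leaving the rates free gives a bilinear matrix inequality, and such problems are NP-hard in general [23].

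We ask what the set of *all* admissible rates of a given system looks like. Each Lyapunov matrix serves a box of rates, so this set is a union of boxes. Moreover, the average of two Lyapunov matrices may serve no rate at all. We show that the union is nevertheless convex. The results are as follows.

- If $X_0$ and $X_1$ certify $p$-dominance with rates $\lambda_0$ and $\lambda_1$, then $X_0(X_0^{-1}X_1)^t$ is well defined and certifies the rate $(1-t)\lambda_0+t\lambda_1$ for $0\le t\le1$. Margins and gain bounds interpolate geometrically (Theorem 3.1).
- For a compact set of $n\times n$ matrices and $0<p<n$, a failure of $p$-dominance is always witnessed by at most $n(n+1)/2$ matrices. This bound is attained for every such $n$ and $p$ (Theorem 3.4).
- For finitely many rational matrices and $0<p<n$, the margin can be maximized over any rational polytope of rates in time polynomial in the input size and in the number of digits required (Theorem 4.1). This applies to the conditions of [13] for a given feedback gain (Corollary 4.2).
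- For path-complete dominance on a finite graph whose nodes all lie on bi-infinite paths, the logarithms of the admissible rates form a convex set (Theorem 5.1).

All these results concern a fixed closed loop. Section 6 discusses what changes when the gain is also unknown.

Two special cases of the first result are classical. For positive definite matrices ($p=0$), the formula is the weighted geometric mean [14, 19], and the statement follows from interpolation of Hilbert spaces; see [5, Section 3.1]. The resulting geodesic convexity is used in [12] to estimate Lyapunov exponents. For a linear system with a constant rate, log-convexity of the gain between consecutive poles is Hadamard's three-lines theorem. Optimization of the rate in that setting is suggested in [17]. Matrix means and monotone functions have also been studied beyond the positive definite cone [1, 7, 9], and we borrow from [14] the representation of a mean as an integral of parallel sums. Our contribution is that any two dominance certificates have such a mean and that it moves the rate linearly, together with the consequences above. We know of no earlier proof that even the constant rates of a general nonlinear $p$-dominant system form an interval when $0<p<n$.

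Section 2 states the problem. Section 3 presents the convexity theorem and its structural consequences. Section 4 gives the algorithm and applies it to Lur'e oscillators. Section 5 treats switched systems, and Section 6 lists open challenges. Proofs are collected in the appendices.

*Notation:* $\mathbb S_n$ is the space of real symmetric $n\times n$ matrices, $I$ is the identity, and $\mathrm{He}(A):=A+A^\top$. The symbols $\prec$ and $\preceq$ denote the definite and semidefinite orders. A matrix in $\mathbb S_n$ has *inertia* $p$ if it is nonsingular and has exactly $p$ negative eigenvalues. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. If $M$ has no eigenvalue in $(-\infty,0]$, then $M^t$ is its principal power.

## 2 Problem Formulation

Let $(A_x)_{x\in\Omega}$ be a nonempty family of real $n\times n$ matrices. The main examples are the Jacobians $A_x=\partial f(x)$ of a vector field and the vertices of a polytope containing them.

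**Definition 2.1.** A function $\lambda:\Omega\to\mathbb R$ is an *admissible rate* of degree $p$ if there are $\varepsilon>0$ and $X\in\mathbb S_n$ of inertia $p$ such that
$$\mathrm{He}\big(X(A_x+\lambda(x)I)\big)+\varepsilon I\preceq0\qquad\text{for all }x\in\Omega. \tag{1}$$
We call $X$ a *certificate* for $\lambda$. The set of admissible rates is denoted by $\Lambda_p$. The family is *$p$-dominant* if $\Lambda_p$ contains a non-negative function. ⌟

For $A_x=\partial f(x)$ and $\lambda\ge0$, this is strict $p$-dominance of $\dot x=f(x)$ in the sense of [13, Definition 3.1].

To measure how well (1) is satisfied, put
$$\mathcal R_r(F,X):=\mathrm{He}(XF)+r(I+X^2). \tag{2}$$
A certificate has *margin* $r>0$ if $\mathcal R_r(A_x+\lambda(x)I,X)\preceq0$ for all $x$. Every certificate has some margin, for instance $\varepsilon/(1+\|X\|^2)$. Let $\rho(\lambda)$ be the supremum of the margins of all certificates for $\lambda$, with $\rho(\lambda):=0$ if $\lambda\notin\Lambda_p$.

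Since $\mathrm{He}(X\Delta)\preceq\|\Delta\|(I+X^2)$, we have
$$\mathcal R_r(F,X)\preceq0\quad\Longrightarrow\quad\mathcal R_{r-\|\Delta\|}(F+\Delta,X)\preceq0. \tag{3}$$
Thus, a certificate of margin $r$ survives every $C^1$ perturbation of $f$ with Lipschitz constant less than $r$.

Our application is the Lur'e loop
$$\dot x=A_{\rm pre}x+B\varphi(Kx),\qquad B\in\mathbb R^{n\times m},\quad K\in\mathbb R^{m\times n}. \tag{4}$$
Here $A_{\rm pre}$ is Hurwitz and $\varphi$ acts componentwise. Each $\varphi_i$ is bounded and $C^1$, with $\varphi_i(0)=0$ and $0\le\partial\varphi_i\le\partial\varphi_i(0)=\bar\theta_i$, where $\bar\theta_i>0$. Write $A(\theta):=A_{\rm pre}+B\,\mathrm{diag}(\theta)K$ and $\Theta:=\prod_i\{0,\bar\theta_i\}$.

For a given gain $K$, Corollary 4.3 of [13] asks for $\gamma$, $\hat\lambda:\Theta\to\mathbb R$, and $X$ of inertia $2$ such that
$$\begin{aligned}
&\mathrm{He}\big(X(A_{\rm pre}+\gamma I)\big)\prec0,\\
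&\mathrm{He}\big(X(A(\theta)+\hat\lambda(\theta)I)\big)\prec0,\qquad0\le\hat\lambda(\theta)\le\gamma\qquad(\theta\in\Theta),\\
&\hat\lambda(\bar\theta)=0,
\end{aligned} \tag{5}$$
together with
$$\det A(\theta)\ne0\qquad\text{for all }\theta\in\textstyle\prod_i[0,\bar\theta_i]. \tag{6}$$
Its conclusion is that almost every trajectory of (4) converges to a periodic orbit. The variables used in [13] are $\bar X=X^{-1}$ and $\bar K=KX^{-1}$.

**Problem 2.2.** Describe the geometry of $\Lambda_p$. For a finite family, find a rate of nearly maximal margin under linear constraints such as those in (5). ⌟

The obvious route to convexity fails already for a single matrix.

**Example 2.3.** Let $p=2$, $A=\mathrm{diag}(1,-1,-5)$, and
$$X_0=\begin{bmatrix}-1&0&10\\0&-1&0\\10&0&1\end{bmatrix},\qquad X_1=\begin{bmatrix}-1&0&0\\0&-1&10\\0&10&1\end{bmatrix}.$$
These certify the rates $2$ and $3$, because
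$$\mathrm{He}(X_0(A+2I))=-\mathrm{diag}(6,2,6),\qquad\mathrm{He}(X_1(A+3I))=-\mathrm{diag}(8,4,4).$$
Suppose that $(X_0+X_1)/2$ certified a rate $\ell$. The principal minors with indices $\{1,3\}$ and $\{2,3\}$ would give $26(\ell-2)^2<9$ and $26(\ell-3)^2<4$. Then $|\ell-2|+|\ell-3|<5/\sqrt{26}<1$, which is impossible. Hence, the average certifies no rate. ⌟

## 3 Geometry of the Set of Rates

### 3.1 Interpolation of Certificates

The remedy is to replace the arithmetic mean by the geometric mean. Two indefinite matrices need not have a principal geometric mean, but two certificates always do.

**Theorem 3.1.** Let $X_0,X_1$ be certificates for $\lambda_0,\lambda_1\in\Lambda_p$. Then $X_0^{-1}X_1$ has no eigenvalue in $(-\infty,0]$. For $t\in[0,1]$, define
$$X_t:=X_0(X_0^{-1}X_1)^t,\qquad\lambda_t:=(1-t)\lambda_0+t\lambda_1. \tag{7}$$

(i) $X_t$ is a certificate for $\lambda_t$.

(ii) Let $B$ and $C$ be matrices of compatible sizes, and let $r_0,r_1>0$. If
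$$\mathrm{He}\big(X_j(A_x+\lambda_j(x)I)\big)+r_j\big(C^\top C+X_jBB^\top X_j\big)\preceq0 \tag{8}$$
holds for $j=0,1$ and all $x$, then it holds for $j=t$ with $r_t:=r_0^{1-t}r_1^t$.

In particular, $\Lambda_p$ is convex and $\log\rho$ is concave on $\Lambda_p$.

**Proof.** See Appendix A. ∎

No regularity of the family or of the rates is needed. Inequality (8) is the differential dissipation inequality [8] for the gain bound $1/r_j$ of the system $\dot x=f(x)+Bv$, $y=Cx$. Item (ii) is therefore a three-lines theorem for nonlinear dominant systems: the best certified gain is a log-convex function of the rate.

**Example 3.2.** Let $p=1$ and
$$A_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Write $X=aA_1+bA_2+cI$. Inertia $1$ means that $D:=a^2+b^2-c^2>0$. For rates $\ell_1,\ell_2$, the determinants of $\mathrm{He}(X(A_i+\ell_iI))$ are
$$4(a^2-c^2-\ell_1^2D)\qquad\text{and}\qquad4(b^2-c^2-\ell_2^2D).$$
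Both must be positive, so $\ell_1^2+\ell_2^2<1$. Conversely, take $c=0$ and $a,b<0$ with $a^2+b^2=1$. The traces are then $4a$ and $4b$, so $X$ certifies exactly the rectangle $|\ell_1|<|a|$, $|\ell_2|<|b|$. Hence, $\Lambda_1$ is the open unit disk, and no single certificate covers it. ⌟

Convexity allows rates to be averaged. For a network, the next corollary says that both the rate and the certificate may be chosen to respect the symmetries of the closed loop.

**Corollary 3.3.** Let $G$ be a finite group of invertible matrices, and let $f$ be of class $C^1$ with $f(Tx)=Tf(x)$ for all $T\in G$. If the family $(\partial f(x))_{x\in\mathbb R^n}$ is $p$-dominant, then it has a non-negative rate and a certificate satisfying $\lambda(Tx)=\lambda(x)$ and $T^\top XT=X$ for all $T\in G$.

**Proof.** See Appendix B. ∎

### 3.2 Finite Obstructions to Dominance

Condition (1) is often tested on samples of the state. It is natural to ask how many samples may be needed to refute it. The classical Helly theorem does not apply, since the matrices that certify some rate do not form a convex set (Example 2.3). By Theorem 3.1, however, they form a contractible set, and this is enough.

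**Theorem 3.4.** Let $0<p<n$ and $n_*:=n(n+1)/2$.

(i) A nonempty compact set $\mathcal J\subset\mathbb R^{n\times n}$ is $p$-dominant if and only if each nonempty subset with at most $n_*$ elements is $p$-dominant.

(ii) There is a set of $n_*$ matrices that has no admissible rate of degree $p$, although each nonempty proper subset admits the rate $0$.

**Proof.** See Appendix C. ∎

By (3), a set is $p$-dominant if and only if its closure is. Item (i) therefore applies to any system with bounded Jacobian, with $\mathcal J$ the closure of $\{\partial f(x):x\in\mathbb R^n\}$.

## 4 Computation of a Rate

### 4.1 A Polynomial-Time Algorithm

Consider a finite family $A_1,\dots,A_N$, so that a rate is a vector $\ell\in\mathbb R^N$. Rescaling time multiplies the matrices, the rates, and the margins by a common factor. We may thus assume $\|A_i\|\le1$. For $0<p<n$, every admissible rate then lies in $[-1,1]^N$, because $-\ell_i$ must separate the real parts of the eigenvalues of $A_i$.

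**Theorem 4.1.** There is an algorithm with the following input: rational $n\times n$ matrices $A_1,\dots,A_N$ with $\|A_i\|\le1$; an integer $0<p<n$; a nonempty polytope $\mathcal P\subset[-1,1]^N$ given by rational inequalities; and rationals $r,\delta\in(0,1]$. In time polynomial in the bit length of the input, it either

(a) returns a rate $\ell\in\mathcal P$ and a certificate for $\ell$ of margin $r$, or

(b) correctly reports that $\rho(\ell)\le r+2\delta$ for all $\ell\in\mathcal P$.

**Proof.** See Appendix D. ∎

Bisection on $r$ then gives $\sup_{\mathcal P}\rho$ to any additive tolerance, in time polynomial in the input size and in the number of digits required. It also gives a nearly optimal rate and certificate whenever the supremum exceeds the tolerance.

Convexity alone does not yield this result. No admissible rate is known at the start, and $\rho$ vanishes outside $\Lambda_p$, so its value at a failed trial indicates no direction of improvement.

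The algorithm obtains a direction as follows. At a trial rate $\ell$, it pulls all the matrices $A_i+\ell_iI$ toward the first one, until the inequalities are just feasible. The semidefinite program at that point has a primal solution $X$ and dual matrices $Z_i$. The numbers $\mathrm{tr}(Z_iX)$ describe its local sensitivity to the rates. Theorem 3.1 turns this local information into a half-space that contains every rate of margin at least $r+\delta$. These half-spaces drive the ellipsoid method.

The constants in Appendix D are chosen for a worst-case bound. We make no claim about practical running times.

### 4.2 Certification of Lur'e Oscillators

Condition (5) involves $2^m+1$ matrices and linear constraints on their rates, so both theorems apply.

**Corollary 4.2.** Consider (4) with $n\ge3$ and a given gain $K$.

(i) The pairs $(\gamma,\hat\lambda)$ for which (5) has a solution of inertia $2$ form a convex set.

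(ii) Condition (6) holds if and only if the numbers $\det A(\theta)$, $\theta\in\Theta$, are nonzero and have the same sign.

(iii) Let $A_{\rm pre}$, $B$, $K$, $\bar\theta$, and $\epsilon>0$ be rational. In time polynomial in $2^m$ and in their bit length, one can either solve (5) for $(\gamma,\hat\lambda,X)$ or establish that no solution has margin greater than $\epsilon$.

**Proof.** See Appendix E. ∎

A gain may thus be selected by any method, for example pole placement, and then tested without guessing the rate. If the tests in (ii) and (iii) both succeed, oscillation follows from [13, Corollary 4.3]. For a fixed number of actuators, such as the two used in the networks of [13], the cost is polynomial in the size of the network. In the output-feedback design of [13], the observer must converge faster than $\gamma$. A limit on the observer speed is therefore one more linear constraint in $\mathcal P$.

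## 5 Path-Complete Dominance

Consider a finite directed graph in which each edge $e:q\to q'$ carries a matrix $A_e\in\mathbb R^{n\times n}$, possibly singular. Following [3], call positive rates $(\gamma_e)$ admissible of degree $p$ if there are matrices $X_q$ of inertia $p$, one for each node, such that
$$A_e^\top X_{q'}A_e\prec\gamma_e^2X_q\qquad\text{for every edge }e:q\to q'. \tag{9}$$

**Theorem 5.1.** Suppose that every node lies on a bi-infinite path. Then the vectors $(\log\gamma_e)$ of admissible rates of degree $p$ form a convex set. Solutions of (9) are interpolated by applying (7) at each node.

**Proof.** See Appendix F. ∎

Nodes that violate the hypothesis take part in no bi-infinite switching sequence and can be deleted.

## 6 Open Challenges in Synthesis

Convexity can fail when the gain is free. Take $\dot x_1=v_1$, $\dot x_2=v_2$, $\dot x_3=-x_3$. A constant rate $\ell\ge0$ is admissible with $p=2$ for some linear state feedback exactly when $\ell\ne1$. The two intervals correspond to whether or not the uncontrollable mode is dominant.

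For (5) with $K$ free, the function $\hat\lambda$ can be eliminated. Indeed, the inequality at $\bar\theta$ makes $\mathrm{He}(A_{\rm pre}X^{-1})$ negative definite on $\ker B^\top$. By Finsler's lemma, that inequality also holds with $K=-cB^\top X$ for large $c$. This gain satisfies the other vertex inequalities with rate $\gamma$. However, nothing ensures that it satisfies (6) or any other specification. We do not know the complexity of the joint search for a gain and a rate under such constraints.

Two further questions remain. The cost in Corollary 4.2 is exponential in the number of sigmoids, because all vertices are listed, and it is unclear when this can be avoided. Also, Theorem 5.1 proves convexity only; we have not extended the complexity bound to graphs.

## 7 Conclusion

For a fixed system, choosing a state-dependent dominance rate is a convex problem, although the defining inequality is bilinear. The geometric mean of two certificates is again a certificate, and it interpolates their rates linearly and their margins geometrically. This gives the exact worst-case size of an obstruction to dominance and a polynomial-time search for the rate of a finite family. For a Lur'e loop with a given gain, the rate in the conditions of [13] can therefore be computed.

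## Appendix A. Proof of Theorem 3.1

We start with a quantitative form of the inertia theorem [16].

**Lemma A.1.** Let $X\in\mathbb S_n$ satisfy $\mathcal R_r(F,X)\preceq0$ with $r>0$, and let $\kappa\ge2\|F\|/r$.

(a) $X$ is nonsingular, $\|X\|\le\kappa$, and $\|X^{-1}\|\le\kappa$.

(b) $F$ has no eigenvalue on the imaginary axis. Let $E^+$ and $E^-$ be the spectral subspaces of $F^\top$ for the right and left half-planes. Then
$$v^\top X^{-1}v\le-|v|^2/\kappa\ \text{ on }E^+,\qquad v^\top X^{-1}v\ge|v|^2/\kappa\ \text{ on }E^-.$$
In particular, $X$ has inertia $\dim E^+$.

**Proof.** Test the inequality on a unit eigenvector of $X$ with eigenvalue $\xi$. This gives $r(1+\xi^2)\le2\|F\||\xi|$, so $1/\kappa\le|\xi|\le\kappa$. This proves (a).

With $W:=X^{-1}$, congruence gives $FW+WF^\top\preceq-rI$. Testing on a complex eigenvector of $F^\top$ excludes imaginary eigenvalues. Along $z(\tau)=e^{\tau F^\top}v$, we have
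$$\frac{d}{d\tau}z^\top Wz\le-r|z|^2,\qquad|z(\tau)|\ge e^{-\|F\||\tau|}|v|.$$
Integrate over $[0,\infty)$ for $v\in E^-$ and over $(-\infty,0]$ for $v\in E^+$. This proves (b). ∎

*Step 1: existence of the mean.* Fix one index $x_0$ and put $F_j:=A_{x_0}+\lambda_j(x_0)I$ and $W_j:=X_j^{-1}$. Choose $\kappa$ so that Lemma A.1 applies to both pairs $(F_j,X_j)$.

The matrices $F_0$ and $F_1$ differ by a multiple of $I$, and each has exactly $p$ eigenvalues in the right half-plane. They therefore have the same subspaces $E^+$ and $E^-$. For $s\ge0$, the quadratic form of $W_0+sW_1$ is at most $-(1+s)|v|^2/\kappa$ on $E^+$ and at least $(1+s)|v|^2/\kappa$ on $E^-$. By the Courant–Fischer theorem, this matrix is nonsingular, and
$$H(s):=(W_0+sW_1)^{-1}\qquad\text{satisfies}\qquad\|H(s)\|\le\frac{\kappa}{1+s}. \tag{A.1}$$
With $M:=X_0^{-1}X_1$, we have $W_0+sW_1=(I+sM^{-1})W_0$. Hence, $M$ has no eigenvalue in $(-\infty,0]$.

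The cases $t=0,1$ are trivial, so let $0<t<1$. Define the measure
$$d\nu(s):=\frac{\sin\pi t}{\pi}\,s^{t-1}ds\qquad\text{on }(0,\infty).$$
Euler's integral gives
$$\int(a+sb)^{-1}d\nu(s)=a^{t-1}b^{-t}\qquad(a,b>0). \tag{A.2}$$
By analytic continuation, $z^t=\int(1+s/z)^{-1}d\nu(s)$ for $z\notin(-\infty,0]$. Since $H(s)=X_0(I+sM^{-1})^{-1}$, the holomorphic functional calculus yields
$$X_t=\int H(s)\,d\nu(s). \tag{A.3}$$
Thus, $X_t$ is real and symmetric. By (7), it is nonsingular and continuous in $t\in[0,1]$, so it has inertia $p$.

*Step 2: an identity.* Fix any $x\in\Omega$. Write $A:=A_x$, $\ell_j:=\lambda_j(x)$, and $Q_j:=\mathrm{He}(X_j(A+\ell_jI))$ for $j\in\{0,t,1\}$. For $j=0,1$,
$$W_jQ_jW_j=\mathrm{He}(AW_j)+2\ell_jW_j.$$
Add these two equations with weights $1$ and $s$, and multiply by $H=H(s)$ on both sides. Using $H(W_0+sW_1)=I$ and $H'=-HW_1H$, we obtain
$$H(W_0Q_0W_0+sW_1Q_1W_1)H=\mathrm{He}(HA)+2\ell_0H-2(\ell_1-\ell_0)\,sH'.$$
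By (A.1), all terms are $\nu$-integrable, and $s^tH(s)$ tends to zero at $0$ and at $\infty$. Integration by parts gives $-\int sH'\,d\nu=tX_t$. Therefore,
$$Q_t=\int H\,(W_0Q_0W_0+sW_1Q_1W_1)\,H\,d\nu. \tag{A.4}$$

*Step 3: proof of (ii).* Substitute (8) into (A.4). For every $v\in\mathbb R^n$,
$$-v^\top Q_tv\ge\int\big(r_0|CW_0Hv|^2+sr_1|CW_1Hv|^2\big)d\nu+\int(r_0+sr_1)|B^\top Hv|^2d\nu. \tag{A.5}$$
Since $Cv=CW_0Hv+sCW_1Hv$, the Cauchy–Schwarz inequality bounds the first integrand from below by $|Cv|^2/(r_0^{-1}+sr_1^{-1})$. By (A.2), the first integral is at least $r_t|Cv|^2$.

For the second integral, (A.3) and the Cauchy–Schwarz inequality give
$$|B^\top X_tv|^2\le\int\frac{d\nu}{r_0+sr_1}\ \int(r_0+sr_1)|B^\top Hv|^2d\nu.$$
The first factor equals $1/r_t$ by (A.2). Hence, $-v^\top Q_tv\ge r_t(|Cv|^2+|B^\top X_tv|^2)$, which is (ii).

*Step 4: conclusion.* Each certificate $X_j$ has a margin $r_j>0$. Item (ii) with $B=C=I$ shows that $X_t$ certifies $\lambda_t$ with margin $r_t$. This proves (i). Taking suprema gives $\rho(\lambda_t)\ge\rho(\lambda_0)^{1-t}\rho(\lambda_1)^t$. ∎

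The following estimate is needed in Appendix D.

**Lemma A.2.** With $\kappa$ as in Step 1, $\|X_t\|\le\kappa$ and $\|X_t-X_0\|\le2\kappa^3t$.

**Proof.** We have $\int(1+s)^{-1}d\nu=1$ and $\int s(1+s)^{-2}d\nu=t$. The first bound follows from (A.1) and (A.3). For the second, integrate
$$H(s)-\frac{X_0}{1+s}=\frac{s}{1+s}\,H(s)(W_0-W_1)X_0,$$
whose norm is at most $2\kappa^3s/(1+s)^2$. ∎

## Appendix B. Proof of Corollary 3.3

Differentiation gives $\partial f(Tx)=T\,\partial f(x)\,T^{-1}$. Hence, if $X$ certifies $\lambda$, then $T^\top XT$ certifies $x\mapsto\lambda(Tx)$. By Theorem 3.1, the average
$$\bar\lambda(x):=|G|^{-1}\sum_{T\in G}\lambda(Tx)$$
has a certificate $Y$. The rate $\bar\lambda$ is invariant, and it is non-negative if $\lambda$ is. Each $T^\top YT$ therefore certifies the same rate $\bar\lambda$. Their sum is invariant and satisfies (1), and it has inertia $p$ by Lemma A.1(b). ∎

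## Appendix C. Proof of Theorem 3.4

We use the topological Helly theorem [2, 11] in the following form. Consider finitely many open subsets of $\mathbb R^k$ such that every nonempty intersection of some of them is contractible. If every $k+1$ or fewer of the sets have a common point, then all of them do.

*Item (i) for finite sets.* Necessity is clear. For a matrix $A$, let $\mathcal X(A)$ be the set of $X$ of inertia $p$ such that $\mathrm{He}(X(A+\ell I))\prec0$ for some $\ell\ge0$. This set is open and invariant under positive scaling. A finite set $S$ of matrices is $p$-dominant exactly when $\bigcap_{A\in S}\mathcal X(A)$ is nonempty.

Suppose that this intersection contains $X_*$. By Theorem 3.1, the continuous map $(t,X)\mapsto X(X^{-1}X_*)^t$ contracts the intersection within itself to $X_*$. After normalization, it also contracts the part lying on the Frobenius unit sphere of $\mathbb S_n$.

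Remove one singular matrix from this sphere. The remainder is homeomorphic to $\mathbb R^{n_*-1}$ and contains the spherical parts of all the sets $\mathcal X(A)$. The Helly theorem with $k=n_*-1$ proves the claim.

*Item (i) for compact sets.* The $p$-dominant $n_*$-tuples of matrices form an open set. By hypothesis, it contains the compact set $\mathcal J^{n_*}$. Hence, it contains $\mathcal U^{n_*}$ for some open neighborhood $\mathcal U$ of $\mathcal J$.

Cover $\mathcal J$ by finitely many closed cubes contained in $\mathcal U$. By the finite case, the set of all their vertices has a common certificate with non-negative rates. Each $A\in\mathcal J$ is a convex combination of these vertices. Assign to $A$ the same combination of the rates. Then (1) holds on $\mathcal J$ with the same $X$ and $\varepsilon$.

*Item (ii).* We first record a sign rule. Suppose that $A$ admits the rate $0$ with degree $p$, and that $Av=\sigma v$ with $\sigma=\pm1$ and $v\ne0$. Let $X$ certify any rate $\ell$ of degree $p$ for $A$. By Lemma A.1, both $A$ and $A+\ell I$ have exactly $p$ eigenvalues in the right half-plane and none on the imaginary axis. Thus, $\sigma+\ell$ has the sign of $\sigma$. Testing (1) on $v$ gives
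$$\sigma\,v^\top Xv<0. \tag{C.1}$$

Let $n=2$. Take unit vectors $v_1,v_2,v_3$ at angles $0,\pi/3,2\pi/3$, unit vectors $w_i\perp v_i$, and $A_i:=2v_iv_i^\top-I$. For $i\ne j$, the matrix $X=-(A_i+A_j)$ satisfies $\mathrm{He}(XA_i)=\mathrm{He}(XA_j)=-I$. So every pair admits the rate $0$. By (C.1), a certificate for all three matrices would satisfy $v_i^\top Xv_i<0<w_i^\top Xw_i$. This contradicts $\sum_iv_iv_i^\top=\sum_iw_iw_i^\top=\frac32I$.

Let $n\ge3$. Put $J:=\mathrm{diag}(-I_p,I_{n-p})$, and let $\mathcal N$ be the set of unit vectors with $v^\top Jv=0$. Thus, $\mathcal N$ consists of the pairs $(a,b)\in\mathbb R^p\times\mathbb R^{n-p}$ with $|a|^2=|b|^2=1/2$.

A quadratic form that vanishes on $\mathcal N$ is a multiple of $J$. Indeed, replacing $b$ by $-b$ shows that its mixed part vanishes, and each of the two remaining parts is then constant on its sphere. The matrices $vv^\top$, $v\in\mathcal N$, therefore span a space of dimension $n_*-1$. Choose a basis $v_iv_i^\top$, $1\le i<n_*$, with $v_i\in\mathcal N$.

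The coordinates of $vv^\top$ in this basis are real analytic functions on $\mathcal N/\{\pm1\}$, and none vanishes identically. This manifold is connected because $n\ge3$. Hence, all coordinates are nonzero at some $v_{n_*}\in\mathcal N$. We obtain
$$\sum_{i=1}^{n_*}c_i\,v_iv_i^\top=0\qquad\text{with all }c_i\ne0, \tag{C.2}$$
and any $n_*-1$ of these matrices are linearly independent.

Set $\sigma_i:=\operatorname{sign}c_i$, $P_i:=I-v_iv_i^\top$, and
$$A_i:=\sigma_i\big(v_iv_i^\top-Jv_iv_i^\top J\big)-JP_i.$$
Then $A_iv_i=\sigma_iv_i$ and $\mathrm{He}(JA_i)=-2P_i$.

For any $n_*-1$ indices, linear independence gives $Y\in\mathbb S_n$ with $v_i^\top Yv_i=-\sigma_i$ at those indices. For each of them,
$$\mathrm{He}((J+\epsilon Y)A_i)=-2P_i+\epsilon\,\mathrm{He}(YA_i),\qquad v_i^\top\mathrm{He}(YA_i)v_i=-2.$$
Since $v_i$ spans $\ker P_i$, a Schur complement shows that the first matrix is negative definite for small $\epsilon>0$. Also, $J+\epsilon Y$ has inertia $p$ for small $\epsilon$. Thus, every proper subset admits the rate $0$.

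A certificate for all $n_*$ matrices would satisfy $c_iv_i^\top Xv_i<0$ for every $i$, by (C.1). This contradicts (C.2). ∎

## Appendix D. Proof of Theorem 4.1

We use three standard results.

**(S1)** Consider a convex body with a polynomial-time membership test and known inner and outer balls. Let a convex function on it have a known Lipschitz bound and be computable to any precision in polynomial time. Then a rational point of the body that minimizes the function within $\eta$ can be found in time polynomial in the size of these data and in $\log(1/\eta)$ [10, Section 4.3].

**(S2)** Let $\mathcal T\subset[-1,1]^k$ and $v>0$. Suppose that a routine, given a rational point $y$, either halts or returns a rational $g\ne0$ with $g^\top(y'-y)\le0$ for all $y'\in\mathcal T$. The ellipsoid method makes a number of calls polynomial in $k$ and $\log(1/v)$, at points of polynomial bit length. Unless the routine halts, it encloses $\mathcal T$ in an ellipsoid of volume at most $v$ [10, Theorem 3.2.1].

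**(S3)** Let $c>0$. If the least singular value of $\mathrm i\omega I-F$ exceeds $c$ for all real $\omega$, then $\mathcal R_c(F,Y)\prec0$ for some $Y\in\mathbb S_n$. This is the strict Kalman–Yakubovich–Popov lemma [20].

Let $\mathcal T$ be the set of rates in $\mathcal P$ that have a certificate of margin $r+\delta$. Steps 1–3 construct a polynomial-time routine that, given a rational $\ell$, either produces output (a) or returns a rational $g$ with
$$g^\top(\ell'-\ell)<0\qquad\text{for all }\ell'\in\mathcal T. \tag{D.1}$$
It uses the constants
$$\underline r:=(r/5)^n,\quad\kappa:=\frac4{\underline r},\quad c:=\frac{\underline r\,\delta}2,\quad t:=\frac{c}{32\kappa^3},\quad\eta:=\frac{ct}{12},$$
all of polynomial bit length.

*Step 1: spectral cuts.* Let $\alpha_1\ge\dots\ge\alpha_n$ be the real parts of the eigenvalues of $A_1$. By polynomial root finding [18], compute rationals
$$a\in[-\alpha_p+r,\ -\alpha_p+r+\delta],\qquad b\in[-\alpha_{p+1}-r-\delta,\ -\alpha_{p+1}-r].$$
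Let $\ell'\in\mathcal T$. By (3) and Lemma A.1, the matrix $A_1+(\ell'_1+s)I$ has exactly $p$ eigenvalues in the right half-plane whenever $|s|<r+\delta$. Hence, $a\le\ell'_1\le b$. If $\ell\notin\mathcal P$ or $\ell_1\notin[a,b]$, a violated linear inequality gives (D.1).

Otherwise, put $F_i:=A_i+\ell_iI$, so that $\|F_i\|\le2$. The matrix $F_1$ has $p$ eigenvalues with real part at least $r$, and the others have real part at most $-r$.

For $|\omega|\le3$, the matrix $\mathrm i\omega I-F_1$ has norm at most $5$ and determinant of modulus at least $r^n$. Its least singular value is thus at least $r^n/5^{n-1}=5\underline r$. For $|\omega|\ge3$, that singular value is at least $1\ge5\underline r$. By (S3) and Lemma A.1(a), there is $Y_1\in\mathbb S_n$ with
$$\mathcal R_{2\underline r}(F_1,Y_1)\prec0,\qquad\|Y_1\|\le\kappa. \tag{D.2}$$

*Step 2: deformation to a barely feasible problem.* For $\mu\in[0,1]$, define
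$$F_i(\mu):=(1-\mu)F_i+\mu F_1,\qquad r(\mu):=(1-\mu)r+\mu\underline r,$$
$$R_i(\mu,Y):=\mathcal R_{r(\mu)}(F_i(\mu),Y).$$
Let $\mathcal Z$ be the set of tuples $Z=(Z_1,\dots,Z_N)$ with $Z_i\succeq0$ and $\sum_i\mathrm{tr}Z_i=1$. Put
$$h(\mu):=\min_{Y\in\mathbb S_n,\ \|Y\|\le\kappa}\ \max_{Z\in\mathcal Z}\ \sum_i\mathrm{tr}\big(Z_iR_i(\mu,Y)\big).$$
The inner maximum is the largest eigenvalue among the matrices $R_i(\mu,Y)$. The function $h$ is Lipschitz with constant $8\kappa+1+\kappa^2\le2\kappa^2$. By (D.2), $h(1)\le-\underline r$.

The sum is convex in $Y$ and linear in $Z$, so the minimum and maximum can be exchanged. For rational $\mu$, apply (S1) to the minimization and to the dual maximization, whose objective is itself evaluated by (S1). In polynomial time, this gives rational $X$ with $\|X\|\le\kappa$ and rational $Z\in\mathcal Z$ such that
$$R_i(\mu,X)\preceq(h(\mu)+\eta)I\quad\text{for all }i, \tag{D.3}$$
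$$\sum_i\mathrm{tr}\big(Z_iR_i(\mu,Y)\big)\ge h(\mu)-\eta\quad\text{whenever }\|Y\|\le\kappa. \tag{D.4}$$

Call $\mu$ *accepted* if the computed $X$ satisfies $R_i(\mu,X)\preceq0$ for all $i$, and *rejected* otherwise. This test is exact in rational arithmetic. It has three properties:

- The value $\mu=1$ is accepted, because $\eta\le\underline r$.
- A rejected value has $h(\mu)>-\eta$, by (D.3).
- At an accepted value, $X$ has inertia $p$, by Lemma A.1 and $F_1(\mu)=F_1$.

If $\mu=0$ is accepted, return $(\ell,X)$ as output (a). Otherwise, bisection finds an accepted $\mu$ within distance $\eta/(2\kappa^2)$ of a rejected value. Fix this $\mu$ and its $X$ and $Z$. Then $h(\mu)\ge-2\eta$, and (D.4) gives
$$\sum_i\mathrm{tr}\big(Z_iR_i(\mu,Y)\big)\ge-3\eta\quad\text{whenever }\|Y\|\le\kappa. \tag{D.5}$$

*Step 3: the cut.* Take any $\ell'\in\mathcal T$ with a certificate $X'$ of margin $r+\delta$. Put
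$$d_i:=(1-\mu)(\ell'_i-\ell_i)+\mu(\ell'_1-\ell_1),\qquad\text{so that }|d_i|\le2.$$
The matrix $F_i(\mu)+d_iI$ is a convex combination of $A_i+\ell'_iI$ and $A_1+\ell'_1I$. It therefore has norm at most $2$ and satisfies $\mathcal R_{r+\delta}(F_i(\mu)+d_iI,X')\preceq0$.

For the family $(F_i(\mu))_i$, we now have two certificates: $X$ for the rate $0$ with margin $r(\mu)$, and $X'$ for the rate $d$ with margin $r+\delta$. Let $X_t$ be their interpolant (7). Both margins are at least $\underline r$, so Lemma A.2 applies with our $\kappa$. By Theorem 3.1, $X_t$ certifies the rate $td$ with margin
$$r(\mu)\Big(\frac{r+\delta}{r(\mu)}\Big)^t\ge r(\mu)(1+\delta)^t\ge r(\mu)+ct.$$
Here we used $\underline r\le r(\mu)\le r\le1$ and $\log(1+\delta)\ge\delta/2$. It follows that
$$R_i(\mu,X_t)\preceq-2t\,d_iX_t-ct\,I.$$
Insert $Y=X_t$ into (D.5) and divide by $t$:
$$2\sum_id_i\,\mathrm{tr}(Z_iX_t)\le\frac{3\eta}t-c=-\frac{3c}4.$$
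By Lemma A.2, replacing $X_t$ by $X$ changes the left side by at most $8\kappa^3t=c/4$. Hence, $\sum_id_i\,\mathrm{tr}(Z_iX)<0$. This is (D.1) with
$$g:=(1-\mu)w+\mu\Big(\sum_iw_i\Big)e_1,\qquad w_i:=\mathrm{tr}(Z_iX),$$
where $e_1$ is the first coordinate vector. The vector $g$ does not depend on $\ell'$ or $X'$.

*Step 4: termination.* Compute the affine hull of $\mathcal P$ by linear programming. Parametrize it by $k$ of the coordinates, where $k=\dim\mathcal P$, and call the routine only at points of this hull. If a returned $g$ is orthogonal to the hull, the strict inequality (D.1) forces $\mathcal T=\emptyset$, and (b) is correct. In particular, one call settles the case $k=0$.

Let $k\ge1$. In the chosen coordinates, $\mathcal P$ contains a nondegenerate simplex whose vertices have polynomial bit length. Thus, $\mathrm{vol}\,\mathcal P\ge2^{-L}$ for a known $L$ that is polynomial in the input size. Run (S2) with $v=2^{-L-1}(\delta/2)^k$, and report (b) if the routine never halts.

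It remains to check that this report is correct. If (b) is false, some $\ell^*\in\mathcal P$ has a certificate of margin $r+2\delta$. By (3), $\mathcal T$ contains $\ell^*+\frac\delta2(\mathcal P-\ell^*)$. This set has volume at least $2v$, so no ellipsoid of volume at most $v$ contains $\mathcal T$. ∎

## Appendix E. Proof of Corollary 4.2

Consider the family consisting of $A_{\rm pre}$, with rate $\gamma$, and the matrices $A(\theta)$, with rates $\hat\lambda(\theta)$. The pairs in (i) are the elements of $\Lambda_2$ that satisfy the linear constraints in (5). Theorem 3.1 proves (i).

Each $\theta_i$ enters $A(\theta)$ through a matrix of rank at most one. Hence, $\det A(\theta)$ is affine in each $\theta_i$ separately, and its value at any point of the box is a convex combination of its vertex values. This proves sufficiency in (ii). Necessity follows from the connectedness of the box.

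For (iii), divide all matrices by a rational $S\ge\epsilon$ of polynomial bit length that bounds their norms. Let $\mathcal P$ be defined by the linear constraints in (5) and $\gamma\le1$. The last constraint excludes no admissible rate, since $0<2<n$. Apply Theorem 4.1 with $N=2^m+1$, $r=\epsilon/(2S)$, and $\delta=\epsilon/(4S)$, and undo the scaling. ∎

## Appendix F. Proof of Theorem 5.1

Let $(X_q^j,\gamma_{e,j})$, $j=0,1$, be two solutions of (9).

*Step 1: common definite subspaces.* We show that at each node there is a $p$-dimensional subspace on which both $X_q^j$ are negative definite, and an $(n-p)$-dimensional subspace on which both are positive definite.

Suppose first that $q$ lies on a cycle. Let $T$ be the product of the matrices along the cycle, and let $\beta_j$ be the product of the rates $\gamma_{e,j}$. Chaining (9) gives $T^\top X_q^jT\prec\beta_j^2X_q^j$. Hence, $T/\beta_j$ has no eigenvalue on the unit circle, and the form of $X_q^j$ strictly decreases when $T/\beta_j$ is applied to a nonzero vector.

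Forward iteration shows that this form is positive definite on the stable subspace of $T/\beta_j$. Backward iteration shows that it is negative definite on the unstable subspace. These subspaces have dimensions $n-p$ and $p$ for both values of $j$. They are nested as the radius $\beta_j$ varies, so they do not depend on $j$.

Now consider an edge $e:q\to q'$. If both $X_q^j$ are negative definite on $E$, then (9) shows that $A_e$ is injective on $E$ and that both $X_{q'}^j$ are negative definite on $A_eE$. If both $X_{q'}^j$ are positive definite on $E'$, then both $X_q^j$ are positive definite on the preimage of $E'$, whose dimension is at least $\dim E'$. Every node can be reached from a cycle and can reach a cycle, so the claim holds at every node.

Consequently, $X_q^1+sX_q^0$ is nonsingular for all $s\ge0$. With $W_q^j:=(X_q^j)^{-1}$, so is $W_q^0+sW_q^1=W_q^0(X_q^1+sX_q^0)W_q^1$. By continuity, its inverse $H_q(s)$ has inertia $p$. As in (A.3), the interpolant is $X_q^t=\int H_q\,d\nu$ for $0<t<1$, and it has inertia $p$.

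*Step 2: the edge inequalities.* If $X$ and $Y$ both have inertia $p$, then
$$A^\top YA\prec X\quad\Longleftrightarrow\quad AX^{-1}A^\top\prec Y^{-1}. \tag{F.1}$$
Indeed, the matrix $\begin{bmatrix}X&A^\top\\A&Y^{-1}\end{bmatrix}$ is congruent both to $\mathrm{diag}(X-A^\top YA,\,Y^{-1})$ and to $\mathrm{diag}(X,\,Y^{-1}-AX^{-1}A^\top)$. Comparing inertias proves (F.1).

Fix an edge $e:q\to q'$ and put $c_j:=\gamma_{e,j}^2$. By (F.1), $c_j^{-1}A_eW_q^jA_e^\top\prec W_{q'}^j$. Add these inequalities with weights $1$ and $s$, and apply (F.1) again:
$$A_e^\top H_{q'}(s)A_e\prec c_0\,H_q(sc_0/c_1).$$
Integrate against $\nu$ and rescale $s$ on the right. This gives
$$A_e^\top X_{q'}^tA_e\prec c_0^{1-t}c_1^t\,X_q^t,$$
which is (9) for the rates $\gamma_{e,0}^{1-t}\gamma_{e,1}^t$. ∎
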